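\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage{thmtools,thm-restate}

\theoremstyle{definition}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{example}{Example}

\newcommand{\B}{\mathbb{B}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\sv}{\mathsf{Sv}}

\title{A Short Refutation of Shapley Values for Explainability}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Recent work by Huang and Marques-Silva proved that Shapley values can disagree with feature relevancy in five ways, for boolean classifiers with arbitrarily many features. For four of these issues, it also gave doubly exponential lower bounds on the number of affected classifiers. That proof uses five constructions, and analyzes a sum over all sets of features for each of them. This paper derives the whole result from one elementary fact: twice the Shapley value of a feature is a weighted average of the effect of flipping it, with weights that depend only on the distance to the instance. What remains is a sum of positive terms, a cancellation between two terms, and the inequality $1/n\le1/4$. The resulting proof is self-contained, removes the parity restrictions on the number $n$ of features, and matches or improves every one of the lower bounds.
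\end{abstract}

\section{Introduction}\label{sec:intro}

Feature attribution explains a prediction by giving each feature a score, very often its Shapley value~\cite{shapley,sk10,ll17}. Feature selection instead reports a minimal set of features whose values force the prediction~\cite{scd18,inms19}. A feature is called relevant when it belongs to at least one such set.

The two approaches can disagree. Huang and Marques-Silva first found small examples by enumeration~\cite{hms-inadequacy}. They then proved that five kinds of disagreement, named I1 to I5, occur for arbitrarily many features, and they bounded from below the number of boolean functions concerned~\cite[Propositions~3--8]{hms-refutation}. For instance, a relevant feature may have score zero, and an irrelevant feature may have the largest score of all. We regard these six propositions together as their main theorem. It is stated in full in the left half of Table~\ref{tab:main}.

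This paper gives a short proof of that theorem, lower bounds included. The sum that defines the Shapley value is analyzed once, before any classifier is chosen, and the only estimate needed is a geometric series. The main new ingredient is a large family of functions in which flipping a certain relevant feature matters on just two edges of the boolean cube. The two contributions cancel, and the family is closed under conjunction with a new variable. As a result, this one family settles I2, I3 and I4, together with their three lower bounds.

\paragraph{Organization.}
Section~\ref{sec:prelim} fixes the notation and discusses earlier proofs. Section~\ref{sec:flips} recalls the five issues, states the formula on which the paper rests, and illustrates it. Section~\ref{sec:main} gives the constructions, each with the idea of its proof, and Section~\ref{sec:conc} concludes. The complete proofs form Appendix~\ref{sec:proofs}, and rely on no outside result.

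\section{Preliminaries}\label{sec:prelim}

\paragraph{Boolean classifiers.}
Write $\B=\{0,1\}$ and $\cF=\{1,\dots,n\}$. A classifier on the features $\cF$ is a non-constant function $\kappa:\B^n\to\B$, and an instance is a pair $(\bv,c)$ with $c=\kappa(\bv)$. We write $\one$ for the all-ones point, $\bx^i$ for the point $\bx$ with coordinate $i$ flipped, and $d(\bx)$ for the Hamming distance from $\bx$ to $\bv$.

\paragraph{Shapley values for explainability.}
For $\cS\subseteq\cF$, let
\[
\Upsilon(\cS)=\{\bx\in\B^n \mid x_j=v_j \text{ for all } j\in\cS\},
\]
and let $\phi(\cS)$ be the uniform average of $\kappa$ over $\Upsilon(\cS)$. As in~\cite{hms-refutation}, the Shapley value of feature $i$ is
\begin{equation}\label{eq:sv}
\sv(i)=\sum_{\cS\subseteq\cF\setminus\{i\}}\frac{|\cS|!\,(n-|\cS|-1)!}{n!}\,\bigl(\phi(\cS\cup\{i\})-\phi(\cS)\bigr).
\end{equation}

\paragraph{Logic-based explanations and feature (ir)relevancy.}
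A set $\cX\subseteq\cF$ is a \emph{weak abductive explanation} (weak AXp) if $\kappa$ equals $c$ on all of $\Upsilon(\cX)$. An \emph{AXp} is a subset-minimal weak AXp, so every weak AXp contains an AXp. A feature is \emph{relevant} if some AXp contains it, and \emph{irrelevant} otherwise.

\paragraph{Related work.}
The proofs of I3 and I4 in~\cite{hms-refutation} use two copies of a function, and cancel the terms of~\eqref{eq:sv} through a bijection between sets of features. This is the source of their parity restrictions. The proof of I5 evaluates one Shapley value in closed form, and compares it with the others by two separate estimates. The bound for I2 uses a further construction, built from three functions subject to five conditions. L\'etoff\'e, Huang and Marques-Silva~\cite{lhms24} revisit the existence statements in terms of conditional expectations. They keep the bijection, and state I4 for even $n$.

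The bare existence statements can also be obtained by adding unused variables to examples with at most four features. However, this yields only polynomially many functions, and so it cannot give the lower bounds. In contrast, for each issue and each $n$, the witnesses below include a function that depends on all $n$ variables.

Arenas, Rodriguez-Reveco and Schild~\cite{ars26} study the Shapley values of irrelevant features through a Fourier formula of Gorji, Amrollahi and Krause~\cite{gak25}. Up to negating inputs and output, the function we use for I5 is the equality case of their bound for decision trees~\cite[Theorem~11]{ars26}. That theorem gives the score of its irrelevant feature, from which I5 can also be deduced with Shapley's axioms. We claim neither that function nor that score as new. The derivation here needs neither Fourier expansions nor the axioms.

Three other ingredients come from~\cite{hms-refutation}: conjunction with a new variable as a way to obtain an irrelevant feature, the three-variable multiplexer, and the expression of a marginal contribution as half a difference of averages (see also~\cite{lhms24}). The probabilistic reading of~\eqref{eq:sv} goes back to Shapley~\cite{shapley}, and points are grouped by their distance to the instance in~\cite{abbm21}. Proposition~\ref{prop:flip} just combines these last three ideas. The contribution of this paper is the family of Proposition~\ref{prop:i3}, and the short route to the full theorem.

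\section{Relating Shapley Values with Feature Flips}\label{sec:flips}

\paragraph{Issues with Shapley values.}
Following~\cite{hms-refutation}, a classifier exhibits one of the issues below if the stated condition holds at some instance.
\begin{description}
\item[I1.] Some irrelevant feature $i$ has $\sv(i)\neq0$.
\item[I2.] Some irrelevant feature $i$ and some relevant feature $j$ have $|\sv(i)|>|\sv(j)|$.
\item[I3.] Some relevant feature $j$ has $\sv(j)=0$.
\item[I4.] The conditions of I1 and I3 both hold.
\item[I5.] Some irrelevant feature $i$ has $|\sv(i)|>|\sv(j)|$ for every $j\neq i$.
\end{description}

\paragraph{A weighted sum of flips.}
Let $\partial_i\kappa(\bx)=\kappa(\bx)-\kappa(\bx^i)$ denote the effect of flipping feature $i$ at the point $\bx$. Every Shapley value in this paper is read off from the following formula.

\begin{restatable}{proposition}{PropFlip}\label{prop:flip}
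There are positive numbers $w_0,\dots,w_{n-1}$, depending only on $n$, such that for all $\kappa$, $\bv$ and $i$,
\[
\sv(i)=\sum_{\bx\,:\,x_i=v_i} w_{d(\bx)}\,\partial_i\kappa(\bx).
\]
The $2^{n-1}$ weights in this sum add up to $1/2$, and $w_0<1/n$.
\end{restatable}

\paragraph{Examples.}
The running example is the negated multiplexer
\[
\mu(x_1,x_2,x_3)=
\begin{cases}
\neg x_1 & \text{if } x_3=0,\\
\neg x_2 & \text{if } x_3=1.
\end{cases}
\]
Table~\ref{tab:ex} shows the smallest case of each construction of Section~\ref{sec:main}. Its numerical values serve only as illustration, and no proof uses them.

\begin{table}[ht]
\centering
\caption{Smallest cases of the constructions, all at the instance $(\one,0)$}\label{tab:ex}
\smallskip
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{llccl}
\toprule
Issue & Function & Relevant & Irrelevant & $\sv(1),\dots,\sv(n)$\\
\midrule
I1 & $\neg x_1\land x_2$ & $1$ & $2$ & $-\frac38,\ \frac18$\\
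I3 & $\mu(x_1,x_2,x_3)$ & $1,2,3$ & none & $-\frac18,\ -\frac38,\ 0$\\
I4, I2 & $\mu(x_1,x_2,x_3)\land x_4$ & $1,2,3$ & $4$ & $-\frac1{12},\ -\frac7{24},\ 0,\ \frac18$\\
I5 & $\neg(x_1\land x_2\land x_3)\land x_4$ & $1,2,3$ & $4$ & $-\frac{15}{64},\ -\frac{15}{64},\ -\frac{15}{64},\ \frac{17}{64}$\\
\bottomrule
\end{tabular}
\end{table}

\begin{example}
For $n=4$, the weights are $(w_0,w_1,w_2,w_3)=(45,11,5,3)/192$. Consider $\mu\land x_4$ and $\bv=\one$. Flipping feature 4 lowers the prediction at four points with $x_4=1$, at distances $1,2,2,3$ from $\bv$. Hence $\sv(4)=(11+5+5+3)/192=1/8$. Among the points with $x_3=1$, flipping feature 3 lowers the prediction at $(1,0,1,1)$, raises it at $(0,1,1,1)$, and has no effect elsewhere. Hence $\sv(3)=(11-11)/192=0$.
\end{example}

\section{Refuting Shapley Values with Three Constructions}\label{sec:main}

Table~\ref{tab:main} sets the theorem of~\cite{hms-refutation} beside the results of this section. Each entry asserts that, for every $n$ in the given range, at least the given number of classifiers on $n$ features exhibit the issue. Complete proofs are in Appendix~\ref{sec:proofs}.

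\begin{table}[ht]
\centering
\caption{The main theorem of~\cite{hms-refutation}, and the version proved here}\label{tab:main}
\smallskip
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{cllll}
\toprule
& \multicolumn{2}{c}{Huang and Marques-Silva} & \multicolumn{2}{c}{This paper}\\
\cmidrule(lr){2-3}\cmidrule(lr){4-5}
Issue & Range & Classifiers & Range & Classifiers\\
\midrule
I1 & $n\ge3$ & $2^{2^{n-1}}-n-3$ & $n\ge2$ & $2^{2^{n-1}}-2$\\
I3 & odd $n\ge3$ & $2^{2^{(n-1)/2}}-2$ & $n\ge3$ & $2^{2^{n-1}-3}$\\
I4 & even $n\ge4$ & $2^{2^{(n-2)/2}}-2$ & $n\ge4$ & $2^{2^{n-2}-3}$\\
I5 & $n\ge4$ & $1$ & $n\ge4$ & $1$\\
I2 & $n\ge4$ & $2^{2^{n-2}-n+1}-1$ & $n\ge4$ & $2^{2^{n-2}-3}$\\
\bottomrule
\end{tabular}
\end{table}

\begin{restatable}{proposition}{PropIrrelevant}\label{prop:i1}
Let $n\ge2$, let $g:\B^{n-1}\to\B$ be non-constant, and choose $\bu$ with $g(\bu)=0$. For $\kappa=g\land x_n$ and $\bv=(\bu,1)$, feature $n$ is irrelevant and
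\[
\sv(n)=\sum_{\bx\,:\,\kappa(\bx)=1}w_{d(\bx)}>0.
\]
Thus $\kappa$ exhibits I1.
\end{restatable}

\begin{proof}[Proof idea]
Changing $x_n$ from 1 to 0 always gives the prediction 0. So no explanation of that prediction needs feature $n$, and no flip contributes negatively to $\sv(n)$.
\end{proof}

For $n\ge3$, call $\kappa:\B^n\to\B$ a \emph{switch function} if
\begin{enumerate}
\item[(a)] $\kappa(x_1,x_2,x_3,1,\dots,1)=\mu(x_1,x_2,x_3)$, and
\item[(b)] for every other fixed value of $(x_4,\dots,x_n)$, $\kappa$ does not depend on $x_3$.
\end{enumerate}
For $n=3$, the only switch function is $\mu$. For general $n$, one example is $\mu\land x_4\land\dots\land x_n$, which depends on all of its variables.

\begin{restatable}{proposition}{PropRelevant}\label{prop:i3}
Let $\kappa$ be a switch function on $n\ge3$ variables, and let $\bv=\one$. Then feature 3 is relevant and $\sv(3)=0$. Thus $\kappa$ exhibits I3.
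\end{restatable}

\begin{proof}[Proof idea]
Only two flips contribute to $\sv(3)$. They have opposite signs, and both are at distance 1 from $\bv$. Relevancy is witnessed by three values of $\mu$, whatever $\kappa$ does elsewhere.
\end{proof}

\begin{restatable}{proposition}{PropBoth}\label{prop:i4}
Let $n\ge4$, and let $g$ be a switch function on $n-1$ variables. Then $\kappa=g\land x_n$ exhibits I4 and I2 at $\bv=\one$.
\end{restatable}

\begin{proof}[Proof idea]
The function $\kappa$ is again a switch function, so both of the previous propositions apply.
\end{proof}

\begin{restatable}{proposition}{PropLargest}\label{prop:i5}
For $n\ge4$, the function $\kappa=\neg(x_1\land\dots\land x_{n-1})\land x_n$ exhibits I5 at $\bv=\one$.
\end{restatable}

\begin{proof}[Proof idea]
The function $x_n$ has Shapley values $(0,\dots,0,1/2)$, and $\kappa$ differs from it only at $\one$. This one change makes feature $n$ irrelevant, but it lowers each Shapley value by just $w_0<1/4$.
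\end{proof}

It remains to count the functions just constructed.

\begin{restatable}{proposition}{PropCounts}\label{prop:counts}
The number of classifiers on $n$ features that exhibit a given issue is at least
\begin{enumerate}
\item $2^{2^{n-1}}-2$ for I1, if $n\ge2$;
\item $2^{2^{n-1}-3}$ for I3, if $n\ge3$;
\item $2^{2^{n-2}-3}$ for each of I4 and I2, if $n\ge4$.
\end{enumerate}
These bounds imply the corresponding bounds in the left half of Table~\ref{tab:main}.
\end{restatable}

\section{Conclusions}\label{sec:conc}

This paper traces the five issues of Huang and Marques-Silva to three properties of the weights that Shapley values place on feature flips. The weights are positive, which gives I1. They are equal at equal distances, which gives I3 and, with positivity, I4 and I2. Finally, for $n\ge4$ the instance itself carries less than half of the total weight, which gives I5.

The lower bounds are not claimed to be tight. In particular, the constructions do not determine what proportion of all boolean functions exhibits each issue.

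\begin{thebibliography}{99}

\bibitem{abbm21}
M.~Arenas, P.~Barcel\'o, L.~Bertossi, and M.~Monet.
The tractability of SHAP-score-based explanations over deterministic and decomposable Boolean circuits.
In \emph{AAAI}, 2021. arXiv:2007.14045.

\bibitem{ars26}
M.~Arenas, R.~Rodriguez-Reveco, and M.~A. Schild.
A spectral theory of explanations: Connecting SHAP values with formal explanations.
arXiv:2612.40833.

\bibitem{gak25}
A.~Gorji, A.~Amrollahi, and A.~Krause.
SHAP values via sparse Fourier representation.
In \emph{NeurIPS}, 2025.

\bibitem{hms-inadequacy}
X.~Huang and J.~Marques-Silva.
The inadequacy of Shapley values for explainability.
arXiv:2302.08160, 2023.

\bibitem{hms-refutation}
X.~Huang and J.~Marques-Silva.
A refutation of Shapley values for explainability.
arXiv:2309.03041, 2023.

\bibitem{inms19}
A.~Ignatiev, N.~Narodytska, and J.~Marques-Silva.
Abduction-based explanations for machine learning models.
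In \emph{AAAI}, 2019.

\bibitem{lhms24}
O.~L\'etoff\'e, X.~Huang, and J.~Marques-Silva.
SHAP scores fail pervasively even when Lipschitz succeeds.
arXiv:2412.13866, 2024.

\bibitem{ll17}
S.~M. Lundberg and S.-I. Lee.
A unified approach to interpreting model predictions.
In \emph{NeurIPS}, 2017.

\bibitem{shapley}
L.~S. Shapley.
A value for $n$-person games.
In \emph{Contributions to the Theory of Games II}, pages 307--317. Princeton University Press, 1953.

\bibitem{scd18}
A.~Shih, A.~Choi, and A.~Darwiche.
A symbolic approach to explaining Bayesian network classifiers.
In \emph{IJCAI}, 2018.

\bibitem{sk10}
E.~\v{S}trumbelj and I.~Kononenko.
An efficient explanation of individual classifications using game theory.
\emph{Journal of Machine Learning Research}, 11:1--18, 2010.

\end{thebibliography}

\clearpage
\appendix
\section{Detailed Proofs}\label{sec:proofs}

\PropFlip*

\begin{proof}
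Draw $k$ uniformly from $\{0,\dots,n-1\}$, then $\cS$ uniformly among the $k$-element subsets of $\cF\setminus\{i\}$, and then $\bz$ uniformly from $\Upsilon(\cS\cup\{i\})$. A given $\cS$ is drawn with probability $1/\bigl(n\binom{n-1}{|\cS|}\bigr)$, which is its coefficient in~\eqref{eq:sv}. The set $\Upsilon(\cS)$ is the disjoint union of $\Upsilon(\cS\cup\{i\})$ and its image under flipping $i$. Therefore
\[
\phi(\cS\cup\{i\})=\mathbf{E}[\kappa(\bz)\mid\cS],
\qquad
\phi(\cS)=\tfrac12\,\mathbf{E}[\kappa(\bz)+\kappa(\bz^i)\mid\cS].
\]
Subtracting and averaging over $\cS$ gives
\[
\sv(i)=\tfrac12\,\mathbf{E}[\partial_i\kappa(\bz)]
=\sum_{\bx\,:\,x_i=v_i}\tfrac12\Pr[\bz=\bx]\;\partial_i\kappa(\bx).
\]
The weights $\frac12\Pr[\bz=\bx]$ add up to $1/2$, and they are positive because $\cS$ can be empty. The features on which $\bz$ differs from $\bv$ form a uniformly random subset of $\cF\setminus(\cS\cup\{i\})$, and the choice of $\cS$ treats the $n-1$ features other than $i$ alike. So the weight of $\bx$ depends only on $n$ and $d(\bx)$. Finally,
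\[
w_0=\tfrac12\Pr[\bz=\bv]=\frac1{2n}\sum_{k=0}^{n-1}2^{-(n-1-k)}<\frac1n.\qedhere
\]
\end{proof}

\PropIrrelevant*

\begin{proof}
The function $\kappa=g\land x_n$ vanishes wherever $x_n=0$. Hence $\partial_n\kappa(\bx)=\kappa(\bx)$ wherever $x_n=1$, and Proposition~\ref{prop:flip} gives the stated sum. It is positive because $g$ takes the value 1.

Let $\cX$ be a weak AXp containing $n$. The points of $\Upsilon(\cX\setminus\{n\})$ outside $\Upsilon(\cX)$ have $x_n=0$, so their prediction is $0=\kappa(\bv)$. Thus $\cX\setminus\{n\}$ is also a weak AXp, and so no AXp contains $n$.
\end{proof}

\PropRelevant*

\begin{proof}
Consider a point with $x_3=1$. By~(b), $\partial_3\kappa(\bx)=0$ unless $x_4=\dots=x_n=1$, and in that case~(a) gives $\partial_3\kappa(\bx)=x_1-x_2$. So the only non-zero values are $+1$ at $(1,0,1,\dots,1)$ and $-1$ at $(0,1,1,\dots,1)$. By Proposition~\ref{prop:flip}, $\sv(3)=w_1-w_1=0$.

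Since $\mu(1,1,1)=\mu(0,1,1)=0$, the set $\cF\setminus\{1\}$ is a weak AXp, and so it contains an AXp $\cX$. If $3\notin\cX$, then $\Upsilon(\cX)$ contains $(0,1,0,1,\dots,1)$, where the prediction is $\mu(0,1,0)=1$. This is impossible, so $3\in\cX$.
\end{proof}

\PropBoth*

\begin{proof}
The function $\kappa$ equals $g$ where $x_n=1$, and it is constant where $x_n=0$. So it satisfies~(a) and~(b), and by Proposition~\ref{prop:i3} feature 3 is relevant with $\sv(3)=0$. Moreover, $g$ is non-constant and $g(\one)=0$, so by Proposition~\ref{prop:i1} feature $n$ is irrelevant with $\sv(n)>0$. This is I4, and $|\sv(n)|>|\sv(3)|$ is I2.
\end{proof}

\PropLargest*

\begin{proof}
Feature $n$ is irrelevant by Proposition~\ref{prop:i1}. Write $\kappa=x_n-x_1x_2\cdots x_n$. On the points with $x_n=1$, we have $\partial_n\kappa=1$, except at $\one$, where it is $0$. For $j<n$, on the points with $x_j=1$, we have $\partial_j\kappa=0$, except at $\one$, where it is $-1$. Since $w_0<1/n\le1/4$, Proposition~\ref{prop:flip} gives
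\[
\sv(n)=\tfrac12-w_0>w_0=|\sv(j)|\qquad\text{for all } j<n.\qedhere
\]
\end{proof}

\PropCounts*

\begin{proof}
The map $g\mapsto g\land x_n$ is injective, and there are $2^{2^{n-1}}-2$ non-constant $g$. So Proposition~\ref{prop:i1} gives item~1.

A switch function is specified by an arbitrary function of $(x_1,x_2)$ for each of the $2^{n-3}-1$ values in~(b). Hence there are $16^{2^{n-3}-1}=2^{2^{n-1}-4}$ switch functions, and all of them vanish at $\one$. Replacing $\kappa$ by $1-\kappa$ keeps the AXp's and negates the Shapley values, so it preserves every issue. It also changes the value at $\one$, so it doubles the count. Items~2 and~3 now follow from Propositions~\ref{prop:i3} and~\ref{prop:i4}.

The comparison with the left half of Table~\ref{tab:main} is immediate for I1, and for I2 it follows from $n-1\ge3$. For I3 put $t=2^{(n-1)/2}$, and for I4 put $t=2^{(n-2)/2}$, so that $t\in\{2,4,8,\dots\}$. We need $2^{t^2-3}\ge2^t-2$. This is an equality for $t=2$, and it follows from $t^2-3\ge t$ for $t\ge4$.
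\end{proof}

The appendix of~\cite{hms-refutation} also proves a variant of I2 with two positive scores, for $n\ge7$. Changing one function value yields it for all $n\ge4$.

\begin{corollary}
For every $n\ge4$, some classifier and instance have an irrelevant feature $i$ and a relevant feature $j$ with $\sv(i)>\sv(j)>0$.
\end{corollary}

\begin{proof}
Take $\kappa$ and $\bv=\one$ from Proposition~\ref{prop:i4}, and change the value at $(0,0,0,1,\dots,1)$ from 1 to 0. Feature 3 stays relevant, since the argument for its relevancy used only points with $x_2=1$. Its sum gains one term, at $(0,0,1,\dots,1)$, so now $\sv(3)=w_2>0$. The new function still has the form required by Proposition~\ref{prop:i1}, and it equals 1 at $(1,0,1,\dots,1)$ and at $(0,0,1,\dots,1)$. Hence feature $n$ is irrelevant, and $\sv(n)\ge w_1+w_2>\sv(3)$.
\end{proof}

\end{document}
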